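# Adaptive coupling from the past for cluster centres: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Lieshout and Baddeley state that their adaptive coupling from the past algorithm terminates and samples exactly from the posterior distribution of the centres of a Cox cluster process with a repulsive, locally stable prior. Under their hypotheses, we give a short proof that the algorithm terminates, and that it is exact if the dominating death rate depends only on the location of the dying point. The proof rests on stationarity and needs neither funnelling nor an ergodic theorem. Without the restriction on the death rate the exactness claim is false, as a Cox–Matérn example shows. A simple change of that rate repairs the algorithm under the original hypotheses, and the same proof applies.

## 1. Introduction

The centres of a clustered point pattern are usually hidden, and their posterior distribution has to be explored by simulation. Coupling from the past [9] turns a Markov chain sampler into an exact one. It was carried over to point processes by Kendall [4] and by Kendall and Møller [5], who thin a dominating birth-and-death process. Van Lieshout and Baddeley [6] adapted the dominating rates to the data. Their Theorem 1 asserts that the resulting algorithm terminates and is unbiased.

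That theorem cannot be proved as stated, because it allows the dominating death rate to depend on the whole configuration, and the output may then be biased. We prove termination in full generality, and exactness for death rates that depend on location only. The latter case includes both generic choices of bounds in [6, section 4.5]. For all other bounds allowed by the theorem we prove exactness of a corrected algorithm, with no additional hypothesis.

The proof in [6], which follows [5], shows that the bounding processes for different starting times are nested ('funnelling'). It then passes to an almost sure limit of target processes started from the empty pattern, and identifies the limit by an ergodic theorem. Ferrari, Fernández and Garcia [1, section 3.2.3] instead construct a stationary target process between the times at which the dominating process is empty. To identify its law one needs uniqueness of the equilibrium. Huber [2, section 3] traps a stationary target process between the bounds, but takes as given that it lies inside the dominating process, and refers to [5] for correctness.

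Our simplification is that the stationary target process need not start inside the dominating one. We start it from an *independent* posterior sample and wait for the initial points to die. From then on it is dominated automatically, and a single comparison with the final run of the algorithm completes the proof. Termination also follows from stationarity.

The ingredients have precedents. Inserting an exact draw in the distant past is a familiar way to justify ordinary coupling from the past, and underlies Huber's general theorem [3]. Initial points with their own exponential lifetimes appear in [1, section 3.2]. The termination step is a version of Poincaré's recurrence argument.

Section 2 fixes notation, section 3 contains the theorem and its proof, and section 4 gives the counterexample.

## 2. Formulation and notation

In this section we describe the model and recall the one fact about birth-and-death processes that the proof uses. Configurations $\mathbf x$ are finite subsets of a compact set $\mathcal X\subset\mathbb R^d$ of positive volume, and $n(\mathbf x)$ is the number of points. Densities are taken with respect to the unit rate Poisson process on $\mathcal X$. We abbreviate $\mathbf x\cup\{\xi\}$ to $\mathbf x\cup\xi$.

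### 2.1 The posterior distribution of cluster centres

Given centres $\mathbf x$, the data $y_1,\dots,y_m$ form a Poisson process in a bounded window $A$ with intensity $\lambda(a\mid\mathbf x)=\epsilon+\sum_{\xi\in\mathbf x}h(a\mid\xi)$. Here $\epsilon>0$, and $h\ge0$ is measurable and bounded. The prior density $p_X$ is hereditary, that is, positive on all subsets of any configuration at which it is positive. Its conditional intensity $\lambda_X(\xi;\mathbf x)=p_X(\mathbf x\cup\xi)/p_X(\mathbf x)$ is assumed to be bounded (local stability) and non-increasing in $\mathbf x$ (repulsion).

The posterior density is
$$
p(\mathbf x)\propto p_X(\mathbf x)\exp\Big[-\int_A\lambda(a\mid\mathbf x)\,da\Big]\prod_{j=1}^m\lambda(y_j\mid\mathbf x). \tag{2.1}
$$
Thus $p(\emptyset)>0$, and whenever $p(\mathbf x)>0$,
$$
\frac{p(\mathbf x\cup\xi)}{p(\mathbf x)}
=\lambda_X(\xi;\mathbf x)\,e^{-\int_Ah(a\mid\xi)\,da}\prod_{j=1}^m\Big[1+\frac{h(y_j\mid\xi)}{\lambda(y_j\mid\mathbf x)}\Big]
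\le\frac{p(\{\xi\})}{p(\emptyset)}, \tag{2.2}
$$
since each factor is largest at $\mathbf x=\emptyset$.

### 2.2 Spatial birth-and-death processes

A spatial birth-and-death process jumps from $\mathbf x$ to $\mathbf x\cup\xi$ at rate $b(\mathbf x,\xi)\,d\xi$ and back at rate $d(\mathbf x\cup\xi,\xi)$. The total rate out of each state is finite. The rates are in *detailed balance* with a probability density $f$ if
$$
f(\mathbf x)\,b(\mathbf x,\xi)=f(\mathbf x\cup\xi)\,d(\mathbf x\cup\xi,\xi)\qquad\text{for all }\mathbf x,\xi. \tag{2.3}
$$

The following fact is classical [8, 10], and is already needed to run a dominating process backwards. We include a proof for completeness.

**Lemma 1** *Suppose the total birth rate is bounded, (2.3) holds, and the initial state has density $f$. Then on any interval $[0,S]$ the process has the same law as its time reversal. In particular, it is stationary.*

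**Proof:** There are finitely many births in $[0,S]$, hence finitely many jumps. Let $\nu$ be the initial law, $q(\mathbf x,d\mathbf x')$ the kernel of jump rates, and $q(\mathbf x)$ its total mass. A unit rate Poisson process $\Pi$ satisfies $E\sum_{\xi\in\Pi}g(\Pi\setminus\{\xi\},\xi)=E\int g(\Pi,\xi)\,d\xi$ for measurable $g\ge0$. Hence (2.3) makes the measure $\nu(d\mathbf x)\,q(\mathbf x,d\mathbf x')$ symmetric.

Paths with jumps at $t_1<\dots<t_k$ have law
$$
\nu(d\mathbf x_0)\prod_{i=1}^kq(\mathbf x_{i-1},d\mathbf x_i)\,\exp\Big[-\sum_{i=0}^kq(\mathbf x_i)(t_{i+1}-t_i)\Big]\,dt_1\cdots dt_k,
$$
where $t_0=0$ and $t_{k+1}=S$. Applying the symmetry $k$ times shows that this law is unchanged by reversal. □

## 3. Adaptive coupling from the past

### 3.1 The algorithm

Besides the assumptions of section 2.1, the hypotheses of [6, Theorem 1] are as follows.

**(H1)** The rates $b,d$ define a unique birth-and-death process that converges in distribution to $p$, and they are in detailed balance with $p$.

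**(H2)** There are bounds $b(\mathbf x,\xi)\le\bar b(\xi)$ and $d(\mathbf x\cup\xi,\xi)\ge\underline d(\mathbf x\cup\xi,\xi)$. These define a unique birth-and-death process that converges in distribution to a density $\pi$ with $\pi(\emptyset)>0$, and they are in detailed balance with $\pi$.

Detailed balance in (H1) is built into the samplers of [6, section 4.3] and is used in the proof given there.

Locations where $\bar b$ vanishes receive no births in either process and are left out of $\mathcal X$, whose compactness will play no role. Then $\bar b>0$, and induction on $n(\mathbf x)$ in the balance equation for $\pi$ gives $\pi>0$ and $\underline d>0$. We may therefore define
$$
r(\mathbf x,\xi)=\frac{b(\mathbf x,\xi)\,\underline d(\mathbf x\cup\xi,\xi)}{\bar b(\xi)\,d(\mathbf x\cup\xi,\xi)}. \tag{3.1}
$$
All processes below have total birth rate at most $\int\bar b(\xi)\,d\xi$. This is finite, being the rate at which the process in (H2) leaves $\emptyset$.

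**Algorithm 1** ([6]) *Draw $D(0)$ from $\pi$, and let $D(-t)$, $t\ge0$, evolve with rates $\bar b,\underline d$. Reading $D$ forwards in time, give each birth an independent mark $V$, uniform on $(0,1)$. For $T=1,2,4,\dots$, always using the same path and marks:*

- *start a lower process at $L(-T)=\emptyset$ and an upper process at $U(-T)=D(-T)$;*
- *whenever a point dies in $D$, remove it from both;*
- *whenever a point $\xi$ with mark $V$ is born in $D$, say at time $t$, consider the values $r(\mathbf x,\xi)$ for $L(t-)\subseteq\mathbf x\subseteq U(t-)$. Add $\xi$ to $L$ if $V$ is at most their minimum, and to $U$ if $V$ is at most their maximum;*
- *if $L(0)=U(0)$, stop and return this configuration.*

By construction, $L\subseteq U\subseteq D$ throughout each run.

### 3.2 Termination and exactness

**Theorem 1** *Let $p$ be the posterior density of section 2.1, and assume (H1) and (H2). Put $\delta(\xi)=\underline d(\{\xi\},\xi)$.*

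*(i) Algorithm 1 terminates almost surely.*

*(ii) If $\underline d(\mathbf x\cup\xi,\xi)=\delta(\xi)$ for all $\mathbf x$ and $\xi$, its output has density $p$.*

*(iii) For arbitrary $\underline d$, modify the algorithm by using $\delta$ in place of $\underline d$, both in $D$ and in (3.1), and by drawing $D(0)$ from the Poisson process with intensity $\bar b/\delta$. The modified algorithm terminates almost surely and its output has density $p$.*

In the situation of (ii), the modification changes nothing.

**Proof:** By Lemma 1, $D$ read forwards is a stationary birth-and-death process on $(-\infty,0]$ with rates $\bar b,\underline d$.

(i) Let $N_t$ be the event that $D(s)\ne\emptyset$ for all $s\le t$. Then $N_0\subseteq N_{-1}$, and by stationarity the two events have equal probability. Hence, by the Markov property,
$$
0=P\big(N_{-1}\cap\{D(0)=\emptyset\}\big)=E\big[\mathbf 1_{N_{-1}}\,P(D(0)=\emptyset\mid D(-1))\big].
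$$
The conditional probability is strictly positive, since the finitely many points of $D(-1)$ may all die within unit time while none is born. So $P(N_{-1})=0$, and almost surely $D(s)=\emptyset$ for some $s<0$. In any run with $-T<s$ we have $L(s)=U(s)=\emptyset$, after which $L$ and $U$ receive identical updates.

(ii) Let $\tau$ be the final value of $T$ and $X^*$ the output. Independently of the algorithm, draw a configuration $G$ from $p$, and give each $\xi\in G$ an independent exponential lifetime of rate $\delta(\xi)$. Let $M<\infty$ be the longest lifetime, with $M=0$ if $G=\emptyset$.

Fix $S>0$ and define a process $X$ on $[-S,0]$ as follows. It starts at $X(-S)=G$, and these points leave when their lifetimes expire. A point $\xi$ born in $D$ at time $t>-S$ joins $X$ if its mark satisfies $V\le r(X(t-),\xi)$, and then stays until it dies in $D$.

Since $\underline d=\delta$, the points born in $D$ arrive as a Poisson process and have independent exponential lifetimes. So every point $\xi$ of $X$ dies at rate $\delta(\xi)$, whatever the state of $D$, and $X$ is a birth-and-death process with rates $\bar b\min(1,r)$ and $\delta$. The bounds in (H2) give
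$$
r(\mathbf x,\xi)\le1\quad\text{whenever }p(\mathbf x)>0. \tag{3.2}
$$
Together with (3.1) and (H1), this yields
$$
p(\mathbf x)\,\bar b(\xi)\min\{1,r(\mathbf x,\xi)\}=p(\mathbf x)\,\bar b(\xi)\,r(\mathbf x,\xi)=p(\mathbf x\cup\xi)\,\delta(\xi).
$$
By Lemma 1, $X(0)$ has density $p$.

On the event $\{\tau+M<S\}$, all points of $G$ have died by time $-\tau$, so $\emptyset\subseteq X(-\tau)\subseteq D(-\tau)$. In other words, $L\subseteq X\subseteq U$ at the start of the final run. Deaths preserve these inclusions. So do births, because $r(X(t-),\xi)$ lies between the minimum and the maximum used by the algorithm. As $L(0)=U(0)=X^*$, we get $X(0)=X^*$ on this event. Therefore, for every measurable set $F$ of configurations,
$$
|P(X^*\in F)-P(G\in F)|=|P(X^*\in F)-P(X(0)\in F)|\le P(\tau+M\ge S).
$$
The left side does not depend on $S$, and the right side tends to $0$ as $S\to\infty$.

(iii) The arguments above use (H2) only through (3.2) and the facts that $D$ has finite total birth rate, positive death rates, and an initial density with which its rates are in detailed balance. We check these for the modified algorithm.

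The birth rate is unchanged and $\delta>0$. The intensity $\bar b(\xi)/\delta(\xi)=\pi(\{\xi\})/\pi(\emptyset)$ is integrable because $\pi$ is a probability density. The corresponding Poisson density is proportional to $\prod_{\xi\in\mathbf x}\bar b(\xi)/\delta(\xi)$, so it is in detailed balance with $\bar b,\delta$. Finally, if $p(\mathbf x)>0$, then by (H1) and (2.2) the modified ratio equals
$$
\frac{p(\mathbf x\cup\xi)}{p(\mathbf x)}\,\frac{\delta(\xi)}{\bar b(\xi)}
\le\frac{p(\{\xi\})}{p(\emptyset)}\,\frac{\delta(\xi)}{\bar b(\xi)}
=\frac{b(\emptyset,\xi)}{\bar b(\xi)}\,\frac{\underline d(\{\xi\},\xi)}{d(\{\xi\},\xi)}\le1. \qquad\square
$$

Note that the convergence in (H1) and (H2) is not invoked in the proof, and that repulsion enters only in (iii).

## 4. Example: Cox–Matérn cluster process

We now show that the restriction in Theorem 1(ii) cannot be dropped. The proof in [6] assigns to a point $\xi$ of the thinned process $X$ the death rate $\underline d(X(t),\xi)$. However, the point is removed when it dies in $D$, which happens at rate $\underline d(D(t),\xi)$. The two can differ for the Matérn bounds of [6, section 4.6], and we use exactly those bounds.

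**Proposition 1** *There is a Cox–Matérn model with a hard core prior that satisfies all hypotheses of [6, Theorem 1], and for which no random subset of $D(0)$ has density $p$. In particular, the output of Algorithm 1 is biased for this model.*

**Proof:** Take
$$
A=[0,1]^2,\qquad C=[4,\,4.1]\times[0,1],\qquad\mathcal X=A\cup C,
$$
with one data point in $A$. Set $\epsilon=1$ and $h(a\mid\xi)=9\cdot\mathbf 1\{\|a-\xi\|\le5\}$, so that $h=9$ on $A\times\mathcal X$. Let $p_X(\mathbf x)$ be proportional to $\beta^{n(\mathbf x)}$, with $\beta=e^9$, if all interpoint distances exceed $2$, and zero otherwise. This prior is Markov, repulsive and locally stable.

The hard core admits exactly the configurations with at most one point in $A$ and at most one in $C$. On these, (2.1) gives $p(\mathbf x)\propto1+9n(\mathbf x)$. The cases of no centre, one in $A$ only, one in $C$ only, and one in each have weights $1$, $10$, $1$ and $1.9$. A posterior sample therefore meets $C$ with probability
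$$
\frac{1+1.9}{13.9}=\frac{29}{139}>\frac15. \tag{4.1}
$$

Writing $n=n(\mathbf x)$, the rates [6, (4.8)–(4.9)] and their bounds [6, (4.15)–(4.16)] become
$$
b(\mathbf x,\xi)=10\,\lambda_X(\xi;\mathbf x),\qquad d(\mathbf x\cup\xi,\xi)=10\beta\,\frac{1+9n}{10+9n},
$$
$$
\bar b(\xi)=10\beta,\qquad\underline d(\mathbf x\cup\xi,\xi)=\begin{cases}\beta&\text{if }n=0,\\5\beta&\text{if }n\ge1.\end{cases}
$$
Direct substitution shows that $b\le\bar b$ and $d\ge\underline d$, and that $b,d$ are in detailed balance with $p$. The bounds are in detailed balance with the density given by $\pi(\mathbf x)=5\cdot2^{n(\mathbf x)}\pi(\emptyset)$ for $\mathbf x\ne\emptyset$.

By Preston's theorem [8] (see also [7]), a bounded total birth rate and a death rate per point bounded away from zero define a unique process, which converges from every initial state to its unique equilibrium. Both pairs of rates are of this kind, so (H1) and (H2) hold.

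Under $\pi$, the configurations contained in a region of area $v$ have total weight proportional to $1+5\sum_{k\ge1}(2v)^k/k!=5e^{2v}-4$. Hence
$$
P(D(0)\cap C\ne\emptyset)=1-\frac{5e^2-4}{5e^{2.2}-4}<\frac15, \tag{4.2}
$$
as follows from $e^2>7.389$ and $e^{2.2}<9.026$. By (4.1) and (4.2), any subset of $D(0)$ meets $C$ too rarely to have density $p$. The output of Algorithm 1 is such a subset. □

Thus no change in the acceptance rule alone could rescue the original statement, and the dominating process itself has to be altered. In this example, Theorem 1(iii) replaces it by one with death rate $\beta$ and a Poisson equilibrium of intensity $10$.
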